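# Robust edge enhancement under Gaussian motion of unknown amplitude: an explicit intensity map and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Tsitsiklis and Bortfeld optimized margins and rectangular edge enhancements for a tumour subject to Gaussian motion. They left robust and three-dimensional edge enhancements for further work. We study both, minimizing total dose over all non-negative intensity maps, with no cap on intensity. For a convex tumour in any dimension, one explicit map gives coverage for every standard deviation $\sigma\le\bar\sigma$, and its total dose is the Wills functional of the tumour. For an interval of length $t\gg\bar\sigma$, any further saving is exponentially small. Knowing in addition that $\sigma\ge\rho\bar\sigma$ saves, for long intervals, only about $\frac13\bar\sigma\rho^3(2\log(1/\rho))^{3/2}$ as $\rho\to0$. In the plane the map also handles every covariance bounded by $\bar\sigma^2I$. In that model it is optimal for a large convex polygon, up to an exponentially small error, if and only if no angle is acute. When $\sigma$ ranges over $(0,\bar\sigma]$, every exactly optimal map for an interval or a three-dimensional ball has infinitely many horns. Finally, over all compact tumours in $d$ dimensions, the largest factor by which the uncertainty $\sigma\in[\rho\bar\sigma,\bar\sigma]$ raises the dose needed at $\bar\sigma$ is $(1-\rho^2)\sqrt{d/4\pi}$, up to an additive error of $5/2$.

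## 1. Introduction

Motion blurs a dose distribution and leaves the edge of a tumour underdosed. A planner can respond by widening the field (a margin) or by raising the intensity near the edge (an edge enhancement, or horn). Chan *et al* (2010) found the cheapest map of each kind for a one-dimensional tumour and Gaussian motion. They also showed that a margin designed for the largest possible standard deviation protects against all smaller ones.

Their maps have two or three parameters, so the analysis does not say how much a freely chosen map could save. They name robust and three-dimensional edge enhancements as open directions, and refer to initial results in the thesis of Chan (2007), which we have not consulted.

Freely modulated profiles for a known motion distribution were studied by Lind *et al* (1993), Unkelbach and Oelfke (2004) and Sir *et al* (2006). For an interval and a known standard deviation, the unrestricted problem is a bell-shaped game, whose solution has finite support (Karlin 1957). Under motion uncertainty, horns appear in computed plans (Chan *et al* 2006, Bortfeld *et al* 2008; see Unkelbach *et al* 2018 for a review). We know of no earlier sharp lower bound over all intensity maps when the standard deviation is uncertain.

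Section 2 sets up the unrestricted robust problem. Section 3 answers four questions.

1. What is a good robust edge enhancement in two or three dimensions?
2. How far can a single horn at each edge be improved in one dimension?
3. What does an exactly optimal map look like?
4. How much dose can uncertainty in the standard deviation cost?

Section 4 discusses the limits of the results. The proofs are in the appendices.

## 2. Methods

### 2.1. Problem setup

The tumour is a non-empty compact set $K\subset\mathbb R^d$. As in Chan *et al* (2010), an uncertain mean displacement is absorbed by enlarging $K$ to an effective tumour, so the motion has mean zero. Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$ and put $\phi=\phi_1$. Let $Q$ be the upper tail of the one-dimensional standard normal distribution.

An *intensity map* is a finite non-negative measure $\mu$ on $\mathbb R^d$, and its *total dose* is its mass $|\mu|$. Point masses represent the limit of thin rectangular horns. We write $1_K$ for unit intensity on $K$. The map *covers* a set at $\sigma$ if $\mu*\phi_\sigma\ge1$ on that set. Define

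$$D(K;\underline\sigma,\bar\sigma)=\inf\{|\mu|:\ \mu\text{ covers }K\text{ at every positive }\sigma\in[\underline\sigma,\bar\sigma]\}.\tag{1}$$

In the plane, which is the setting of a fluence map, we also let the direction of motion be unknown. The quantity $D_{\rm cov}(K;\bar\sigma)$ is defined like (1), but with the densities $\phi_\Sigma$ of all positive definite covariances $\Sigma\preceq\bar\sigma^2I$.

### 2.2. Reduction to the edge

Chan *et al* (2010) use the fact that their rectangular maps cover the tumour once they cover its edge. A version of this holds for arbitrary robust maps.

**Lemma 1.**

(a) *A map $\mu$ covers $K$ at all $\sigma\in(0,\bar\sigma]$ if and only if $\mu=1_K+\eta$ with $\eta\ge0$ and $\mu$ covers $\partial K$ at all such $\sigma$.*

(b) *If $\mu$ covers $K$ at $\underline\sigma>0$ and covers $\partial K$ at all $\sigma\in[\underline\sigma,\bar\sigma]$, then it covers $K$ at all such $\sigma$.*

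Our lower bounds come from adding coverage constraints with non-negative weights. This gives an inequality $\int\Psi\,d\eta\ge b$, and hence $|\eta|\ge b/\sup\Psi$.

### 2.3. The projected margin

For convex $K$, let $P_Kx$ be the point of $K$ nearest to $x$. Start with the soft margin

$$\exp\big(-|x-P_Kx|^2/2\bar\sigma^2\big)\,dx$$

and move the intensity at each $x$ to $P_Kx$. We call the result the *projected margin* $\mu_K$. It consists of $1_K$ and an enhancement carried by $\partial K$.

For an interval, the enhancement is a mass $\sqrt{\pi/2}\,\bar\sigma$ at each end. For a polygon, it is a line density $\sqrt{\pi/2}\,\bar\sigma$ on each edge and a mass $\theta_v\bar\sigma^2$ at each vertex $v$, where $\theta_v$ is the exterior angle.

Steiner's formula gives the total dose in terms of the intrinsic volumes $V_j$:

$$|\mu_K|=W(K):=\sum_{j=0}^d(2\pi\bar\sigma^2)^{(d-j)/2}V_j(K).\tag{2}$$

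Up to scaling this is the functional of Wills (1973), and (2) is the integral formula of Hadwiger (1975). The same integral appears in universal coding (Mourtada 2023). In low dimensions,

$$W=\begin{cases}t+\sqrt{2\pi}\,\bar\sigma,&d=1,\\ V+\sqrt{\pi/2}\,\bar\sigma S+2\pi\bar\sigma^2,&d=2,\\ V+\sqrt{\pi/2}\,\bar\sigma S+4\pi\bar\sigma^2\bar w+(2\pi)^{3/2}\bar\sigma^3,&d=3.\end{cases}$$

Here $t$ is length, $V$ is area or volume, $S$ is perimeter or surface area, and $\bar w$ is mean width.

## 3. Results

### 3.1. Robust edge enhancements in higher dimensions

*3.1.1. Analytical results.*

**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact and convex.*

(a) *The map $\mu_K$ covers $K$ at every $\sigma\le\bar\sigma$. If $d=2$, it covers $K$ for every covariance $0\prec\Sigma\preceq\bar\sigma^2I$.*

(b) *If $d\ge2$ and $K$ has interior points, then as $\bar\sigma\to0$,*

$$D(K;0,\bar\sigma)=V+\sqrt{\pi/2}\,\bar\sigma S+o(\bar\sigma).$$

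For polygons with uncertain covariance, we can decide when the last term of $W$ is also optimal.

**Theorem 2.** *Let $K$ be a convex polygon with interior points. There is $c>0$, depending on $K$, such that the following hold for all small $\bar\sigma$.*

(a) *If every interior angle is at least $\pi/2$, then $0\le W(K)-D_{\rm cov}(K;\bar\sigma)\le e^{-c/\bar\sigma^2}$.*

(b) *If some angle is acute, then $W(K)-D_{\rm cov}(K;\bar\sigma)\ge c\bar\sigma^2$.*

*3.1.2. Implications.* The projected margin needs no optimization and places no intensity outside the tumour. When only an upper bound on $\sigma$ is known, its weight per unit of surface cannot be lowered. At an acute corner, each edge helps to cover the other, and this permits a further saving.

### 3.2. The one-dimensional tumour

*3.2.1. Analytical results.* In this subsection $K=[0,t]$ and the unit of length is $\bar\sigma$.

**Theorem 3.** (a) *For every $t>0$,*

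$$t+\frac{1+2Q(t)}{\max_u[\phi(u)+\phi(t-u)]}\le D(K;0,1)\le t+\frac{1+2Q(t)}{\phi(0)+\phi(t)}.\tag{3}$$

*The upper bound is the dose of a map with one point horn at each edge. As $t\to\infty$, both bounds equal $t+\sqrt{2\pi}+O(e^{-t^2/2})$, and they differ by $O(t^2e^{-t^2})$.*

(b) *Put $L=\sqrt{2\log(1/\rho)}$. As $\rho\to0$, uniformly for $t\ge4L$,*

$$D(K;\rho,1)=t+\sqrt{2\pi}-\tfrac13\rho^3L^3+O(\rho^3L^2).$$

*3.2.2. Implications.* The optimal margin of Chan *et al* (2010) delivers at least $t+\min_{m\ge0}[2m+tQ(m)]$, so its excess over $t$ grows without bound. Theorem 3(a) shows that the best possible excess tends to $\sqrt{2\pi}$, and that the thin limit of their edge enhancement attains it.

Part (b) shows that a small lower bound on $\sigma$ is worth very little. For any $\rho<1$ one can also replace $\mu$ by $\mu*\phi_\rho$ to get $D(K;\rho,1)\ge D(K;0,\sqrt{1-\rho^2})$. The excess for long tumours is therefore at least $\sqrt{2\pi(1-\rho^2)}-o(1)$.

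*3.2.3. An example.* For an effective tumour of length 3 and $\bar\sigma=1$, Chan *et al* (2010) obtain a margin map of total dose 5.785, which covers at every $\sigma\le1$. Formula (3) places the best dose with this property between 5.484 and 5.486.

### 3.3. The exact optimum

*3.3.1. Analytical results.* Although one horn per edge comes close, it is never exactly optimal.

**Theorem 4.** *Let $K=\{|x|\le R\}\subset\mathbb R^d$, with $d=1$ or $d=3$ and any $R>0$. The infimum $D(K;0,\bar\sigma)$ is attained. Every optimal map has the form*

$$\mu=1_K+\sum_{n=1}^\infty\eta_n,$$

*where $\eta_n$ is a non-zero, non-negative measure on $\{|x|=r_n\}$, $0\le r_1<r_2<\cdots$, and $r_n\to R$. For $d=1$, the horns accumulate at both edges.*

*3.3.2. Implications.* No map with finitely many steps or horns is optimal. The reason is a conflict between scales. At large $\sigma$, moving a horn slightly inwards helps more at distant boundary points than it hurts nearby. At small $\sigma$, the displaced horn no longer reaches the edge, so a smaller horn is needed closer to it. The resulting cascade resembles chattering in optimal control (Fuller 1960).

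### 3.4. The price of uncertainty

*3.4.1. Analytical results.* For $0\le\rho\le1$, let

$$\Pi_d(\rho)=\sup_K\frac{D(K;\rho\bar\sigma,\bar\sigma)}{D(K;\bar\sigma,\bar\sigma)},$$

where $K$ ranges over all non-empty compact subsets of $\mathbb R^d$.

**Theorem 5.** *For every $d\ge1$ and $0\le\rho\le1$,*

$$-\tfrac12\le\Pi_d(\rho)-(1-\rho^2)\sqrt{\frac d{4\pi}}\le\tfrac52.$$

*The lower bound already holds for the ball of radius $\bar\sigma\sqrt d$.*

*3.4.2. Implications.* For the margins of Chan *et al* (2010), a range of standard deviations costs no more than its largest value. Theorem 5 shows that this principle does not extend to unrestricted maps in general dimension, even up to a constant factor. In dimensions up to three, the factor is at most 3 for every tumour. The proof gives an explicit filter that turns any map designed for $\bar\sigma$ into a robust one.

## 4. Discussion and conclusions

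If only an upper bound on the standard deviation is known, a large convex tumour needs an extra dose of $\sqrt{\pi/2}\,\bar\sigma\approx1.25\,\bar\sigma$ per unit of boundary. A thin edge enhancement achieves this, and no modulation lowers the coefficient. In one dimension, the infinitely many horns of the exact optimum gain only $O(t^2e^{-t^2})$ over a single pair.

The model has no cap on intensity or on maximum dose. The lower bounds remain valid when caps are added, but the constructions would have to be widened. The additive error in Theorem 5 makes it sharp only when $(1-\rho^2)\sqrt d$ is large.

We have not determined whether the optimum in Theorem 4 is unique, or how fast its horns accumulate. We have also not settled whether the projected margin handles uncertain covariance in three dimensions.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The function $U(y,s)=\mu*\phi_{\sqrt s}(y)$ solves the heat equation, so (b) is the parabolic minimum principle.

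For necessity in (a), note that $\mu*\phi_\sigma\to\mu$ weakly as $\sigma\to0$. Coverage therefore forces $\mu\ge1_K$.

For sufficiency, put $g_\epsilon=(1-U(\cdot,\epsilon))_+1_K$. This function is continuous because it vanishes on $\partial K$. The minimum principle gives

$$U(\cdot,s)+g_\epsilon*\phi_{\sqrt{s-\epsilon}}\ge1\quad\text{on }K,\qquad\epsilon<s\le\bar\sigma^2.$$

Since $\mu\ge1_K$, we have $g_\epsilon\to0$ pointwise and boundedly. Let $\epsilon\to0$. ∎

**Theorem 1(a).** For $y\in K$, convexity gives $|x-y|^2\ge|x-P_Kx|^2+|P_Kx-y|^2$. Hence, for $\sigma\le\bar\sigma$,

$$\phi_\sigma(x-y)\le e^{-|x-P_Kx|^2/2\bar\sigma^2}\phi_\sigma(P_Kx-y).\tag{A.1}$$

Integrating over $x$ gives $1\le\mu_K*\phi_\sigma(y)$.

Now let $d=2$ and $\bar\sigma=1$, and suppose first that $K$ is a polygon. Fix $y\in K$ and $\Sigma$. For an edge $e$ with unit tangent $\tau$ and unit normal $n$, put $\nu_e=(n^{\mathsf T}\Sigma n)^{1/2}\le1$. Let $h_e$ be the distance from $y$ to the line of $e$, and let $C_e$ be the dose at $y$ from the line source on $e$. Define

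$$m(h)=\sqrt{2/\pi}\int_0^\infty e^{-u^2/2-uh}\,du,$$

which decreases strictly from $m(0)=1$. We prove the stronger bound

$$\mu_K*\phi_\Sigma(y)\ge1+\sum_e\big(1-\nu_em(h_e)\big)C_e.\tag{A.2}$$

Put $A=\Sigma^{-1/2}\succeq I$. The dose at $y$ equals $\mu'*\phi(Ay)$, where $\mu'$ is $\det A$ times the image of $\mu_K$ under $A$. Split the integral $1=\int\phi(x-Ay)\,dx$ according to the face of $AK$ nearest to $x$.

* **Interior.** Here $\mu'$ has density 1, so its dose equals this part of the integral.
* **Edges.** On $Ae$, the line density of $\mu'$ is $\sqrt{\pi/2}\det A/|A\tau|=\sqrt{\pi/2}/\nu_e$. The distance from $Ay$ to its line is $h_e/\nu_e$. The integral over the outer normal strip is therefore $\nu_em(h_e/\nu_e)C_e\le\nu_em(h_e)C_e$.
* **Vertices.** The circle map $\tau\mapsto A\tau/|A\tau|$ has derivative $\det A/|A\tau|^2\le\det A$. So the exterior angle at $Av$ is at most $\theta_v\det A=\mu'(\{Av\})$. By (A.1), the integral over the normal cone is at most the dose from this vertex.

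Summing proves (A.2). A general convex $K$ follows by approximating with polygons that contain it and using dominated convergence. ∎

**Theorem 1(b).** The upper bound is (2). For the lower bound, write a feasible map as $1_K+\eta$. A supporting half-space shows that $\eta*\phi_{\bar\sigma}\ge1/2$ on $\partial K$.

Fix a small $\epsilon>0$. Almost every boundary point has a unique normal, and the normal is continuous on the set of such points. Choose a compact set $E$ of such points with area at least $S-\epsilon$. Choose $r>0$ so that normals at points of $E$ within distance $2r$ make an angle of at most $\epsilon$.

The part of $E$ in any ball of radius $r$ projects injectively onto a hyperplane, with Jacobian at least $\cos\epsilon$. Thus, for every $x$,

$$\int_E\phi_{\bar\sigma}(x-y)\,dS(y)\le\frac1{\sqrt{2\pi}\,\bar\sigma\cos\epsilon}+S(2\pi\bar\sigma^2)^{-d/2}e^{-r^2/2\bar\sigma^2}.$$

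Integrating the constraint over $E$ gives $|\eta|\ge(1-o(1))\sqrt{\pi/2}\,\bar\sigma(S-\epsilon)\cos\epsilon$. Since $\epsilon$ is arbitrary, the result follows. ∎

## Appendix B. Proof of Theorem 2

Dilate the polygon by $\Lambda=1/\bar\sigma$, so that the covariance bound becomes $I$. Total doses are multiplied by $\Lambda^2$.

**No acute angle.** Let $1_K+\eta$ be feasible. At a vertex $v$, the polygon lies in a wedge of angle $\pi-\theta_v$. Coverage of $v$ with $\Sigma=I$ gives

$$\int e^{-|x-v|^2/2}\,d\eta\ge\pi+\theta_v.\tag{B.1}$$

For an edge $e$ of length $l_e$, use orthonormal coordinates $(s,h)$ with $e=[0,l_e]\times\{0\}$. Put

$$g_e(s)=\big(1-e^{-s^2/2}-e^{-(l_e-s)^2/2}\big)_+$$

on $[0,l_e]$, and $g_e=0$ elsewhere. This function is continuous. For $\Sigma=\operatorname{diag}(\epsilon^2,1)$ we have $\eta*\phi_\Sigma\ge1/2$ on $e$. Integrate against $g_e$ and let $\epsilon\to0$:

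$$\int g_e(s)e^{-h^2/2}\,d\eta\ge\sqrt{\pi/2}\int g_e\ge\sqrt{\pi/2}\,l_e-\pi.\tag{B.2}$$

Let $\Psi$ be the sum of all the integrands on the left of (B.1) and (B.2). There are as many edges as vertices, and $\sum\theta_v=2\pi$. Hence

$$\int\Psi\,d\eta\ge\sqrt{\pi/2}\,S+2\pi.$$

It remains to bound $\Psi$. Each term is at most $e^{-\operatorname{dist}(x,F)^2/2}$, where $F$ is its vertex or edge. For a small $c_0>0$, the faces within distance $c_0\Lambda$ of $x$ are among one vertex and its two edges.

Place that vertex at the origin. Let $\tau_1,\tau_2$ be the unit directions of its edges, and put $s_i=(x\cdot\tau_i)_+$. Since $\tau_1\cdot\tau_2\le0$,

$$s_1^2+s_2^2=x\cdot(s_1\tau_1+s_2\tau_2)\le|x|\sqrt{s_1^2+s_2^2}.$$

The three terms therefore add up to at most

$$e^{-|x|^2/2}\big(e^{s_1^2/2}+e^{s_2^2/2}-1\big)\le e^{(s_1^2+s_2^2-|x|^2)/2}\le1.$$

Thus $\sup\Psi\le1+O(e^{-c_0^2\Lambda^2/2})$. Together with Theorem 1(a), this proves (a).

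**An acute angle.** Place a vertex of angle $\alpha<\pi/2$ at the origin. Let its edge $e_1$ point along $\tau=(1,0)$ and its edge $e_2$ along $(\cos\alpha,\sin\alpha)$. Put $J=[1,2]\times\{0\}$.

Modify $\mu_K$ by removing a fraction $\epsilon$ of the line source on $J$ and adding a mass $\epsilon e^{-1/4}\sqrt{\pi/2}$ at the origin. This saves $\epsilon(1-e^{-1/4})\sqrt{\pi/2}$. It suffices to show that coverage survives for some $\epsilon>0$ independent of large $\Lambda$.

Fix $y\in K$ and $\Sigma$. Let $C_J$ be the dose at $y$ from the original line source on $J$, and write $\nu=\nu_{e_1}$. Fix a small $\delta>0$ depending only on $\alpha$. Below, $c$ denotes positive constants depending only on $\alpha$.

If $\nu\le1-\delta$ or $h_{e_1}\ge\delta$, the surplus in (A.2) is at least $cC_{e_1}\ge cC_J$.

Otherwise put $\xi=\Sigma n/\nu^2$, where $n=(0,1)$. Its second coordinate is 1. Its first coordinate is $O(\sqrt\delta)$, because $I-\Sigma\succeq0$ implies $\Sigma_{12}^2\le1-\nu^2$. In the oblique coordinates $s\tau+h\xi$, the density $\phi_\Sigma$ is proportional to

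$$\exp(-s^2/2a-h^2/2\nu^2),\qquad a=(\tau^{\mathsf T}\Sigma^{-1}\tau)^{-1}\le1.$$

Write $y=s_0\tau+h_0\xi$, so that $0\le h_0<\delta$. There are two cases.

* **$s_0\le1/4$.** Then $\phi_\Sigma(p-y)\le e^{-1/4}\phi_\Sigma(y)$ for all $p\in J$. The added mass replaces all the dose removed.
* **$s_0>1/4$.** Then $h_{e_2}\ge c$. Since $\alpha$ is acute and $\xi$ is nearly vertical, projection along $\xi$ maps $J$ into $e_2$, at bounded height and with bounded distortion of length. It preserves the coordinate $s$, so $C_{e_2}\ge cC_J$. The surplus in (A.2) is again at least $cC_J$.

Any sufficiently small fixed $\epsilon$ therefore preserves coverage. This proves (b). ∎

## Appendix C. Proof of Theorem 3

**Part (a).** By Lemma 1, the map $1_K+\eta$ is feasible exactly when

$$\eta*\phi_\sigma(y)\ge\tfrac12+Q(t/\sigma)\qquad(y=0,t;\ 0<\sigma\le1).$$

Adding the two constraints at $\sigma=1$ gives the lower bound.

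With $z=t/\sigma$, equal point masses at $0$ and $t$ suffice at $\sigma$ if each is at least

$$\sqrt{2\pi}\,\big(\tfrac12+Q(z)\big)\,\frac{\sigma}{1+e^{-z^2/2}}.$$

The bracket increases with $\sigma$. So does the fraction, since the derivative of its logarithm with respect to $\log\sigma$ is at least $1-z^2e^{-z^2/2}\ge1-2/e$. Taking $\sigma=1$ gives the upper bound.

Choose a maximizer $u\in[0,t/2]$ in (3). From $\phi(u)\ge\phi(0)-\phi(t/2)$ we get $u=O(e^{-t^2/16})$. The stationarity condition $u\phi(u)=(t-u)\phi(t-u)$ then gives $u=O(te^{-t^2/2})$. The two denominators in (3) differ by at most $\phi(t-u)-\phi(t)=O(t^2e^{-t^2})$.

**Part (b), upper bound.** Put $b=\rho\sqrt{2\log(1/(2\rho))}$ and $w'=\sqrt{\pi/2}\,\rho$. Use unit intensity on $[b,t-b]$, masses $w'$ at $b$ and $t-b$, and masses $w(1)$ at $0$ and $t$, where

$$w(\sigma)=\sqrt{\pi/2}\,\sigma+\int_0^be^{-x^2/2\sigma^2}dx-w'e^{-b^2/2\sigma^2}+\sqrt{2\pi}\,\sigma\,Q\Big(\frac{t-b}\sigma\Big).$$

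Ignoring the two distant point masses, we see that each edge is covered at $\sigma$ if $w(1)\ge w(\sigma)$. The third term has derivative $O(w'/b)=O(1/L)$, uniformly in $\sigma$, and the second and fourth terms increase. So $w$ is increasing for small $\rho$.

At $\sigma=\rho$, Theorem 1 shows that $[b,t-b]$ is covered. The two remaining intervals are covered because $w(1)\ge\sqrt{\pi/2}$ and $\sqrt{\pi/2}\,\phi_\rho(b)=1$. By Lemma 1(b), the map is feasible. Its total dose is

$$t+\sqrt{2\pi}-2\int_0^b(1-e^{-x^2/2})\,dx+2w'(1-e^{-b^2/2})+O(\rho^4).$$

This equals $t+\sqrt{2\pi}-\frac13\rho^3L^3+O(\rho^3L^2)$.

**Part (b), lower bound.** Put $\ell=\rho L$, $a=(1-\rho^2)^{-1/2}$ and

$$g_0(y)=1-ae^{-a^2y^2/2},\qquad g=g_01_{[\ell,\infty)}.$$

Then $\phi_\rho*g_0(x)=1-e^{-x^2/2}$. For small $\rho$, we have $g_0(y)\le a^3y^2/2\le y^2$, and $g$ is non-negative and non-decreasing. We claim that, for some $\delta=O(\rho^3L)$,

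$$(1-\delta)e^{-x^2/2}+\phi_\rho*g(x)\le1\qquad(x\in\mathbb R).\tag{C.1}$$

*The range $x\ge3\rho$.* For $|y|\le5\rho$ we have $g_0(y)=(y^2-\rho^2)/2+O(\rho^4)$. Thus $g_0$ is negative only inside $[-1.1\rho,1.1\rho]$, where it is at least $-\rho^2$. On the translate of this interval by $3\rho$, it is at least $\rho^2$. The translate lies below $\ell$, and each translated point is closer to $x$ than the original. Hence $\phi_\rho*(g_0-g)(x)\ge0$, which gives (C.1).

*The range $x\le3\rho$.* For $0\le\xi\le3$,

$$\phi_\rho*g(\rho\xi)\le\rho^2\int_L^\infty z^2\phi(z-\xi)\,dz\le C\rho^3Le^{L\xi}.$$

For $x\le\rho/L$, monotonicity gives $\phi_\rho*g(x)\le eC\rho^3L$. Taking this value as $\delta$ gives (C.1). For $\rho/L\le x\le3\rho$, the bound is $\rho^{3-o(1)}\le x^2/4\le1-e^{-x^2/2}$. This proves the claim.

Now put $G(y)=\min\{g(y),g(t-y)\}$, which is supported in $K$, and

$$\Psi(x)=(1-\delta)\big(e^{-x^2/2}+e^{-(t-x)^2/2}\big)+\phi_\rho*G(x).$$

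By (C.1) and symmetry, $\Psi\le1+e^{-t^2/8}$. Coverage of the edges at $\sigma=1$ and of $K$ at $\sigma=\rho$ gives

$$\int\Psi\,d\mu\ge2(1-\delta)\sqrt{2\pi}+2\int_\ell^{t/2}g_0\ge t+(1-2\delta)\sqrt{2\pi}-\tfrac13a^3\ell^3.$$

For $t\ge4L$ we have $te^{-t^2/8}=O(\rho^4L)$. Therefore $|\mu|\ge t+\sqrt{2\pi}-\frac13\rho^3L^3-O(\rho^3L)$. ∎

## Appendix D. Proof of Theorem 4

Take $\bar\sigma=1$. Projecting a map onto $K$ preserves its mass and does not lower its dose on $K$. Weak compactness of bounded sets of measures on $K$ then gives an optimum.

Let $1_K+\eta$ be optimal. Its average $\bar\mu$ over the orthogonal group is also optimal. Let $\zeta$ be the image of $\eta$ under $x\mapsto|x|$. By Lemma 1, $\zeta$ has least mass among the non-negative measures satisfying

$$\int k(\sigma,r)\,d\zeta(r)\ge q(\sigma)\qquad(0<\sigma\le1).\tag{D.1}$$

This is the boundary constraint multiplied by a constant times $\sigma$. With $E(u)=e^{-u^2/2\sigma^2}$, the kernel is

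$$k(\sigma,r)=\begin{cases}E(R-r)+E(R+r),&d=1,\\ (R/r)\,[E(R-r)-E(R+r)],&d=3.\end{cases}$$

The function $q$ is continuous, and $c\sigma/2\le q(\sigma)\le c\sigma$ for a constant $c>0$.

**Step 1: no mass lies on or outside the boundary.** Suppose otherwise. After projection we may assume $\zeta(\{R\})=w>0$. Since $k(\sigma,R)\to1$ as $\sigma\to0$, there is $\sigma_1\in(0,1)$ with $\frac w2k(\sigma,R)\ge2q(\sigma)$ for $\sigma\le\sigma_1$.

With $z=2R^2/\sigma^2$,

$$R\,\partial_rk(\sigma,R)=\begin{cases}-ze^{-z},&d=1,\\ -[1-(1+z)e^{-z}],&d=3.\end{cases}$$

Both expressions are negative. Moving a mass $w/2$ slightly inwards therefore strictly raises the left side of (D.1) on $[\sigma_1,1]$. That side is then at least $(1+\epsilon)q$ on all of $(0,1]$, for some $\epsilon>0$. Dividing the measure by $1+\epsilon$ contradicts optimality.

So $\zeta$ is carried by $[0,R)$. Its support accumulates at $R$, since otherwise the left side of (D.1) would be $o(\sigma)$. For $d=1$, the same reasoning applies to $\eta$ at each edge separately.

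**Step 2: a multiplier.** The kernel is bounded on $(0,1]\times[0,R]$. Set $k(0,r)=1_{\{r=R\}}$ and $q(0)=0$. For every finite measure on $[0,R]$, both sides of (D.1) are then continuous on $[0,1]$. A large point mass at $R$ satisfies the inequality strictly.

This is Slater's condition in $C[0,1]$, so the convex multiplier theorem applies (Luenberger 1969, section 8.3). It gives a finite measure $\beta\ge0$ on $[0,1]$, carried by the tight constraints, such that

$$\psi(r):=\int k(\sigma,r)\,d\beta(\sigma)\le1\quad\text{on }[0,R],$$

with equality $\zeta$-almost everywhere.

**Step 3: the tight constraints are sparse.** Fix $y\in\partial K$ and put $\lambda=1/(2\sigma^2)\ge1/2$. A constraint with $\sigma>0$ is tight exactly when $\lambda$ is a zero of

$$Z(\lambda)=\int e^{-\lambda|x-y|^2}d\bar\mu(x)-(\pi/\lambda)^{d/2}.$$

This function is analytic for $\operatorname{Re}\lambda>0$ and bounded for $\operatorname{Re}\lambda>1/4$. It is not identically zero, since it tends to $-\infty$ as $\lambda\downarrow0$. By the Blaschke condition, its zeros $\lambda_j\ge1/2$ satisfy $\sum1/\lambda_j<\infty$.

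Let $b_j\ge0$ be the corresponding masses of $\beta$, and put

$$F(v)=\sum_jb_je^{-\lambda_jv},\qquad f(u)=F(u^2).$$

The function $F$ is analytic for $\operatorname{Re}v>0$. For $r<R$,

$$\psi(r)=\begin{cases}f(R-r)+f(R+r),&d=1,\\ (R/r)\,[f(R-r)-f(R+r)],&d=3.\end{cases}\tag{D.2}$$

This expression is analytic on $(-R,R)$.

**Step 4: $\psi$ is not identically 1.** Suppose that it is. For small $u>0$, $f(u)$ then equals $1-f(2R-u)$ if $d=1$, and $f(2R-u)+1-u/R$ if $d=3$. Both expressions are analytic at $u=0$. Separating even and odd powers gives

$$F(v)=A(v)+\sqrt v\,B(v)\qquad(|v|<r_0,\ \operatorname{Re}v>0),$$

where $A$ and $B$ are analytic in a disc $|v|<r_0$.

We show that $B=0$ by the classical device of an infinite convolution of uniform distributions. Let $Y=\sum_{j>J}Y_j$, where the $Y_j$ are independent and uniform on $[-\pi/\lambda_j,\pi/\lambda_j]$. Then $|Y|\le\tau:=\pi\sum_{j>J}1/\lambda_j$, and $\mathbb E\,e^{-i\lambda_jY}=0$ for every $j>J$. So $\mathbb E\,F(z+iY)$ is a finite exponential sum and extends to an entire function.

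Take $J$ large, and define

$$N(z)=\mathbb E\big[\sqrt{1+iY/z}\;B(z+iY)\big].$$

This function is single-valued and analytic in the annulus $\tau<|z|<r_0-\tau$. For positive $z$ in the annulus,

$$\sqrt z\,N(z)=\mathbb E\,F(z+iY)-\mathbb E\,A(z+iY).$$

The right side extends analytically to the disc $|z|<r_0-\tau$. Continuing once around the origin changes the sign of $\sqrt z$, so $N=0$. Letting $J\to\infty$ gives $B=0$.

Thus $f(u)=A(u^2)$ near zero, and $f$ is analytic on the whole real line. The identity obtained by setting (D.2) equal to 1 then holds for all real $r$. This is impossible, since $f(u)\to0$ as $|u|\to\infty$.

It follows that $\{\psi=1\}$ has no accumulation point in $[0,R)$. With Step 1, this shows that $\zeta$ consists of infinitely many atoms increasing to $R$. ∎

Deducing discreteness from an analytic multiplier is a standard method (Karlin 1957, Smith 1971). Steps 3 and 4 are needed here because the kernel is singular at the edge as $\sigma\to0$.

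## Appendix E. Proof of Theorem 5

Take $\bar\sigma=1$. Put $T=1-\rho^2$ and $p_s=\phi_{\sqrt s}$, with $p_0$ the unit point mass at the origin. Let $\mu$ cover $K$ at $\sigma=1$.

For $d\le2$, we have $2p_u\ge p_1$ whenever $1\le u\le2$. Hence $2\mu*p_T$ is robust and $1\le\Pi_d\le2$, which suffices. Assume from now on that $d\ge3$.

**Upper bound.** We dominate $p_1$ by a time average of heat kernels, in the spirit of Stein and Strömberg (1983). Put $c=d/\sqrt{4\pi(d-2)}$ and

$$\mu'=\mu+\mu*p_T+c\int_0^T\mu*p_r\,dr.$$

Its mass is $(2+cT)|\mu|$. Since $d^2/(d-2)\le d+6$, we have $c\le\sqrt{d/4\pi}+1/2$. It remains to show that $\mu'$ is robust.

Fix $x$ and a positive $s\in[\rho^2,1]$, and put $h(u)=p_u(x)/p_1(x)$. It is enough to prove

$$h(s)+h(s+T)+c\int_s^{s+T}h(u)\,du\ge1,\tag{E.1}$$

since this gives $\mu'*p_s\ge\mu*p_1$.

We may assume $\theta:=\max\{h(s),h(s+T)\}<1$, which forces $x\ne0$. The function $h$ is unimodal, $h(1)=1$, and $1\in[s,s+T]$. Hence $\{h>\theta\}\subset[s,s+T]$. The maximum $h_*\ge1$ occurs at $u_*=|x|^2/d$, and

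$$h(u_*z)=h_*e^{-d\gamma(z)/2},\qquad\gamma(z)=\log z+1/z-1.$$

Suppose that $\gamma(z_1)=\gamma(z_2)=y^2/2$, with $y>0$ and $z_2/z_1=e^{2b}>1$. Solving gives $z_{1,2}=e^{\mp b}\sinh(b)/b$. Therefore

$$\frac{y^2}2=\log\frac{\sinh b}b+b\coth b-1\le\frac{b^2}6+\frac{b^2}3,\qquad z_2-z_1=\frac{2\sinh^2b}b\ge2b\ge2y.$$

So every superlevel set of $h$ is at least as long as that of the Gaussian $u\mapsto h_*e^{-du^2/(4u_*^2)}$. Write $\theta=h_*e^{-\omega^2/2}$ with $\omega>0$. Integrating over levels gives

$$\int_{\{h>\theta\}}h\ge h_*u_*\sqrt{4\pi/d}\,\big(1-2Q(\omega)\big).$$

The product $h_*u_*=u_*^{1-d/2}e^{d(u_*-1)/2}$ is least at $u_*=1-2/d$. With $a=d/2-1$, its value there is

$$e^{-1}(1+1/a)^a\ge(1+1/a)^{-1/2}=\sqrt{1-2/d}.$$

The left side of (E.1) is thus at least $\theta+1-2Q(\omega)$. This is at least 1, because $\theta\ge e^{-\omega^2/2}\ge2Q(\omega)$.

**Lower bound.** Let $K$ be the ball of radius $\sqrt d$. A single mass at its centre shows that $D(K;1,1)\le(2\pi e)^{d/2}$.

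For a robust map, average the constraints over $y\in\partial K$ and integrate over $s\in[\rho^2,1]$. We have

$$\int_0^\infty p_s(x-y)\,ds=\frac{\Gamma(d/2-1)}{2\pi^{d/2}}\,|x-y|^{2-d}.$$

By Newton's theorem, the average of $|x-y|^{2-d}$ over $y\in\partial K$ is at most $d^{1-d/2}$ for every $x$. Consequently

$$\frac{D(K;\rho,1)}{D(K;1,1)}\ge T\,\frac{(d/2)^{d/2-1}e^{-d/2}}{\Gamma(d/2-1)}\ge T\Big(1-\frac2d\Big)e^{-1/(6d)}\sqrt{\frac d{4\pi}}\ge T\sqrt{\frac d{4\pi}}-\frac12.$$

The middle inequality is Stirling's upper bound for $\Gamma(d/2)$. ∎
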